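# Faithfulness of Modular Negative Translations for Higher-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroda's translation maps the theorems of classical higher-order logic to intuitionistic theorems. Without extensionality it is not faithful: it also maps some non-theorems to theorems. We ask whether another translation of the same kind can do better. We consider all *modular* translations, which replace the sort of propositions by a closed sort, replace the logical constants by closed terms uniformly in the sorts, and apply a fixed predicate to the result. Let $L$ be a classically complete set of logical constants. We prove that some falsity-preserving modular translation is faithful on the sentences over $L$ if and only if $L$ omits $\forall$, or omits both $\Rightarrow$ and $\exists$. Kuroda's translation covers the first case and Krivine's the second. We also show that no such translation validates extensionality. In contrast, the $\lambda\Pi$-calculus modulo theory with $\eta$-conversion admits a faithful, falsity-preserving morphism for the whole language, provided that the image of the type of proofs may quantify over sorts.

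## 1 Introduction

In the $\lambda\Pi$-calculus modulo theory [5], the framework behind Dedukti, a logic is specified by typed constants and rewrite rules. The simplest way to move proofs between two such logics is a theory morphism [16], which replaces each constant of the first by a closed term of the second. Traversié [13] put Kuroda's translation [10] in this form, from classical to intuitionistic higher-order logic. Apart from the inference rules, only two constants change. The type of proofs $\mathit{Prf}$ becomes $\lambda p.\,\mathit{Prf}(\neg\neg p)$, and $\forall$ becomes $\lambda P.\,\forall x.\,\neg\neg(P\,x)$.

One would like a translation $A\mapsto A^*$ to be:

1. *sound*: if $A$ is a classical theorem, then $A^*$ is an intuitionistic theorem;
2. *faithful*: the converse holds;
3. *negative*: $\bot^*$ is intuitionistically refutable.

Kuroda's translation has all three properties in first-order logic. In higher-order logic, Brown and Rizkallah [4] proved that it is sound, and that soundness is lost when functional extensionality is added. Traversié [14] showed that it is not faithful without extensionality. The reverse implication in [13] therefore relies on an additional assumption, the Kuroda equivalence.

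These results concern one particular choice of terms, and many others are available. A morphism may exchange connectives, code a constant by a quantifier of another sort, read off truth with a non-extensional predicate, or change the sort of propositions. Can any of these choices restore faithfulness?

**Contribution.** We answer this question for all modular translations (Definition 1). They include the morphisms that fix the type of sorts, its decoding and the arrow, and send $\mathit{Prf}$ to $\lambda p.\,\mathit{Prf}(J\,p)$ for some closed term $J$. The target has no additional constants or axioms.

- For a classically complete set $L$ of logical constants, a negative modular translation faithful on $L$ exists exactly when $\forall\notin L$ or $L\cap\{\Rightarrow,\exists\}=\emptyset$ (Theorem 1). Kuroda's and Krivine's translations thus cover every such fragment that can be covered. In particular, none exists for the usual basis $\{\Rightarrow,\forall\}$.
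- No negative modular translation validates extensionality, even in an extensional target (Theorem 2).
- The restriction on the image of $\mathit{Prf}$ cannot be dropped. With $\eta$-conversion, there is a sound, faithful and negative morphism for the whole language in which this image quantifies over sorts (Theorem 3).

**Outline of the paper.** Section 2 defines modular translations. Section 3 determines the fragments on which they can be faithful, and treats extensionality. Section 4 constructs the faithful morphism.

## 2 Modular Translations of Higher-Order Logic

In this section, we fix the logic and the class of translations under study.

### 2.1 Higher-Order Logic

*Sorts* are built from $o$ and sort variables $\alpha$ using $\to$. Every sort has the form $b_1\to\dots\to b_n\to e$, where $e$ is $o$ or a variable, and we say that it *ends in* $e$. A sort is *closed* if it contains no variable.

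*Terms* are simply typed $\lambda$-terms over the connectives $\top,\bot,\neg,\wedge,\vee,\Rightarrow$ and the quantifiers $\forall_b,\exists_b:(b\to o)\to o$. Every closed sort has a closed term. A *sentence* is a closed term of sort $o$ without sort variables. We treat $\Leftrightarrow$ and $\neq$ as abbreviations, and set

$$s=t\;:=\;\forall P.\,P\,s\Rightarrow P\,t,\qquad\qquad \mathrm{PEM}\;:=\;\forall p.\,p\vee\neg p .$$

We write $\vdash_i$ and $\vdash_c$ for provability in intuitionistic and classical natural deduction modulo conversion [14, Figure 1]. The conversion $\equiv$ is either $\beta$ or $\beta\eta$, and Sections 2 and 3 hold for both choices.

We write $\vdash_e$ for intuitionistic provability with propositional and functional extensionality. This logic is sound in every topos [11], and it is consistent with $\neg\mathrm{PEM}$. Indeed, in sheaves over $\mathbb R$, the value of $\mathrm{PEM}$ is contained in every set $\mathbb R\setminus\{x\}$, so it is empty.

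In the encoding of [13], sorts are terms of type $\mathit{Set}$, terms of sort $b$ have type $\mathit{El}\;b$, and proofs of $A$ have type $\mathit{Prf}\,A$. Each inference rule is a typed constant, and classical logic has one more constant $\mathsf{pem}$. Each quantifier is a single polymorphic constant, so a morphism translates it uniformly in the sort.

### 2.2 Modular Translations

**Definition 1 (Modular translation).** A *modular translation* $\mu$ consists of:

- a closed sort $\sigma$ and a closed term $J:\sigma\to o$;
- a closed term $h^\mu:\sigma\to\dots\to\sigma$ for each connective $h$, with the arity of $h$;
- closed terms $\forall^\mu[\alpha],\ \exists^\mu[\alpha]:(\alpha\to\sigma)\to\sigma$.

The last two terms may contain the sort variable $\alpha$, and there is no other occurrence of a sort variable. Writing ${\sim}A$ for $A\Rightarrow J\bot^\mu$, we require the following to be intuitionistically provable:

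$$
\begin{array}{llll}
\text{(M1)}& {\sim}{\sim}Jp\Rightarrow Jp &\text{(M5)}& J(p\wedge^\mu q)\Leftrightarrow (Jp\wedge Jq)\\
\text{(M2)}& J\top^\mu &\text{(M6)}& J(p\vee^\mu q)\Leftrightarrow {\sim}{\sim}(Jp\vee Jq)\\
\text{(M3)}& J(\neg^\mu p)\Leftrightarrow{\sim}Jp &\text{(M7)}& J(\forall^\mu[\alpha]\,P)\Leftrightarrow\forall x.\,J(P\,x)\\
\text{(M4)}& J(p\Rightarrow^\mu q)\Leftrightarrow(Jp\Rightarrow Jq)\quad &\text{(M8)}& J(\exists^\mu[\alpha]\,P)\Leftrightarrow{\sim}{\sim}\exists x.\,J(P\,x)
\end{array}
$$

The sort $b^\mu$ is obtained from $b$ by replacing $o$ by $\sigma$. The term $t^\mu$ is obtained from $t$ by translating the sorts of variables, and by replacing each connective $h$ by $h^\mu$ and each quantifier $Q_b$ by $Q^\mu[b^\mu]$. The translation of a proposition $A$ is $[\![A]\!]:=J\,A^\mu$.

Conditions (M1)–(M8) say exactly that the constants representing inference rules can be translated.

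**Lemma 1 (Soundness).** *Conditions (M1)–(M8) hold if and only if the translation of each rule of classical natural deduction is intuitionistically derivable. In that case, $\vdash_c A$ implies $\vdash_i[\![A]\!]$.*

*Proof.* Assume the translated rules. Conditions (M2)–(M5) and (M7) restate the introduction and elimination rules. Condition (M1) follows by eliminating the disjunction in $J(p\vee^\mu\neg^\mu p)$, using $J\bot^\mu\Rightarrow Jp$. In (M6) and (M8), the forward implication is the elimination rule with conclusion $\bot^\mu$. The backward implication follows from the introduction rules and (M1).

Conversely, (M1) gives $J\bot^\mu\Rightarrow Jp$. Together with (M6) and (M8), it gives the elimination rules for $\vee$ and $\exists$. Excluded middle becomes ${\sim}{\sim}(Jp\vee{\sim}Jp)$, which is provable. The other rules are immediate.

The last claim follows by induction on derivations, since $t\mapsto t^\mu$ commutes with substitution and preserves conversion. ∎

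We will often use the following consequence of (M8): to prove $[\![\exists x.\,A]\!]$, it suffices to prove $[\![A]\!][x\leftarrow t]$ for some term $t$. The witness $t$ need not be a translated term.

**Example 1.** The following translations have $\sigma=o$. Constants that are not listed are unchanged.

- *Kuroda's translation* has $J=\lambda p.\,\neg\neg p$ and $\forall\mapsto\lambda P.\,\forall x.\,\neg\neg(P\,x)$.
- *Krivine's translation* [6, 12] has $J=\neg$. It exchanges $\top$ with $\bot$ and $\wedge$ with $\vee$, and it maps
$$\forall\mapsto\exists,\qquad {\Rightarrow}\mapsto\lambda p\,q.\,\neg p\wedge q,\qquad \exists\mapsto\lambda P.\,\neg\exists x.\,\neg(P\,x).$$
 Its first-order version negates atoms. Here variables are left unchanged.
- *Assuming excluded middle* is the translation with $J=\lambda p.\,\mathrm{PEM}\Rightarrow p$.

The third translation is faithful, but it does not eliminate classical reasoning. For it, $\neg J\bot^\mu$ is equivalent to $\neg\neg\mathrm{PEM}$. We only need a weak condition to exclude it.

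**Definition 2 (Negative and proper translations).** A modular translation is *negative* if $\vdash_i\neg J\bot^\mu$. It is *proper* if $\nvdash_e\neg J\bot^\mu\Rightarrow\neg\neg\mathrm{PEM}$.

Every negative translation is proper, because $\neg\mathrm{PEM}$ is consistent with $\vdash_e$. Kuroda's and Krivine's translations are negative.

### 2.3 Fragments and Counterexamples

**Definition 3 (Faithfulness on a fragment).** Let $L\subseteq\{\top,\bot,\neg,\wedge,\vee,\Rightarrow,\forall,\exists\}$. The set $L$ is *complete* if, for every logical constant $h$ of closed sort, there is a closed term $h'$ over $L$ such that $\vdash_c h'\,\vec x\Leftrightarrow h\,\vec x$. A translation is *faithful on $L$* if $\vdash_i[\![A]\!]$ implies $\vdash_c A$ for every sentence $A$ whose constants belong to $L$.

For instance, $\{\Rightarrow,\forall\}$, $\{\neg,\wedge,\exists\}$ and $\{\neg,\vee,\forall\}$ are complete. Faithfulness may depend on the complete set, because a constant cannot be replaced by its definition inside the argument of a variable.

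**Definition 4 (Counterexample).** Let $c$ be a logical constant. A *$c$-counterexample* to $\mu$ is a sentence $R$ such that:

- $\vdash_i[\![R]\!]$ and $\nvdash_c R$;
- $R$ is built by connectives and quantifiers from propositions that are headed by a variable and contain no constant other than $c$.

**Lemma 2.** *If $\mu$ has a $c$-counterexample, then it is not faithful on any complete set containing $c$.*

*Proof.* Replace the connectives and quantifiers outside the variable-headed propositions of $R$ by their definitions over the complete set $L$. We obtain a sentence $R'$ over $L$ with $\vdash_c R\Leftrightarrow R'$. Hence $\nvdash_c R'$, whereas $\vdash_i[\![R']\!]$ by Lemma 1 and (M4). ∎

## 3 Faithfulness of Modular Translations

In this section, we fix a modular translation $\mu$ and look for counterexamples to it. We first reduce to the case $\sigma=o$. We then show that a proper translation must place the argument of some constant under two layers of logical constants. Finally, we express this fact by a sentence, and refute that sentence in a classical model.

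### 3.1 Reflecting Intuitionistic Propositions

The predicate $J$ is arbitrary and need not respect logical equivalence. Nevertheless, polymorphism forces it to detect the truth of propositions.

**Lemma 3 (Reflection).** *There is a closed term $U:o\to\sigma$ such that $\vdash_i J(U\,q)\Leftrightarrow{\sim}{\sim}q$.*

*Proof.* Let $q$ be a fresh variable. We relativize a derivation of (M7), reading $\alpha$ as the collection of those $x:\sigma$ that satisfy $Jx\vee q$.

Write $b^\circ$ for $b[\alpha\leftarrow\sigma]$, and define a predicate $G_b$ on $b^\circ$ as follows. If $b$ does not end in $\alpha$, then $G_b\,f:=\top$. If $b=b_1\to\dots\to b_n\to\alpha$, then

$$G_b\,f\;:=\;\forall\vec x.\;G_{b_1}x_1\Rightarrow\dots\Rightarrow G_{b_n}x_n\Rightarrow\big(J(f\,\vec x)\vee q\big).$$

In the second case, $\lambda\vec x.\,\top^\mu$ satisfies $G_b$.

The term $t^\circ$ is obtained from $t$ by substituting $\sigma$ for $\alpha$ and, for each $b$ that ends in $\alpha$, by replacing

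$$\forall_b\ \text{ by }\ \lambda P.\,\forall x.\,G_b\,x\Rightarrow P\,x,\qquad\qquad \exists_b\ \text{ by }\ \lambda P.\,\exists x.\,G_b\,x\wedge P\,x .$$

This operation commutes with substitution and preserves conversion. We call $G_b\,x$ the *guard* of a variable $x:b$.

For every $t:b$, the proposition $G_b\,t^\circ$ follows from the guards of the free variables of $t$. This is an induction on $t$. Constants are trivial because their sorts end in $o$. Applications and abstractions follow from the definition of $G_b$.

By induction on derivations, $\Gamma\vdash_i A$ then implies that $A^\circ$ follows from $\Gamma^\circ$ and the guards of the free variables of $\Gamma$ and $A$. The previous paragraph handles $\forall$-elimination and $\exists$-introduction. The other two quantifier rules discharge the guard of their eigenvariable. Any other variable that occurs in a premise but not in the conclusion is instantiated by a term satisfying its guard.

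We apply this to (M7). Since $J$ contains no sort variable, $J^\circ=J$. Taking $P:=\lambda x.\,x$ and $W:=(\forall^\mu[\alpha])^\circ\,(\lambda x.\,x)$, we get

$$\vdash_i\; J\,W\;\Leftrightarrow\;\forall x.\,\big((Jx\vee q)\Rightarrow Jx\big).$$

The right-hand side is equivalent to $q\Rightarrow\forall x.\,Jx$, and therefore to ${\sim}q$. By (M3), we can take $U:=\lambda q.\,\neg^\mu\,W$. ∎

**Lemma 4 (Separation).** *Let $x,y$ be variables of sort $o$, and let $s,t:\sigma$.*

1. *If $s\equiv t$, then $\vdash_i[\![x=y]\!][x\leftarrow s,y\leftarrow t]$.*
2. *If $\vdash_i\neg(s\,\vec w\Leftrightarrow t\,\vec w)$ for some terms $\vec w$, then $\vdash_i[\![x\neq y]\!][x\leftarrow s,y\leftarrow t]$.*

*Proof.* By (M4) and (M7), the translated equality is equivalent to $\forall P.\,J(P\,s)\Rightarrow J(P\,t)$. This gives the first item.

For the second, assume the translated equality and take $P:=\lambda z.\,U(s\,\vec w\Leftrightarrow z\,\vec w)$. By Lemma 3 we have $J(P\,s)$. Hence we have $J(P\,t)$, that is ${\sim}{\sim}(s\,\vec w\Leftrightarrow t\,\vec w)$. The hypothesis then yields $J\bot^\mu$, and we conclude by (M3). ∎

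**Proposition 1.** *If $\sigma\neq o$, then $\mu$ has a $c$-counterexample for every $c$.*

*Proof.* Let $R$ be $\exists x\,y\,z:o.\;x\neq y\wedge x\neq z\wedge y\neq z$. It is false in the standard two-valued model, so $\nvdash_c R$.

Write $\sigma=b_1\to\dots\to b_n\to o$ with $n\geq1$. Consider the terms $\lambda\vec z.\,\bot$, $\lambda\vec z.\,\top$ and $\lambda\vec z.\,z_1\,\vec w$, where $\vec w$ are closed terms. Any two of them take opposite truth values on some arguments whose first component is constantly $\top$ or constantly $\bot$. By Lemma 4, they witness $[\![R]\!]$. ∎

### 3.2 Buried Constants

In Sections 3.2 and 3.3 we assume $\sigma=o$. The translation then leaves sorts and constant-free terms unchanged.

For $c\in\{\forall,\exists\}$, let $B_c$ be the $\beta$-normal form of $c^\mu[\alpha]\,p$, where $p:\alpha\to o$ is a variable. Let $B_\Rightarrow$ be the $\beta$-normal form of $p\Rightarrow^\mu q$, where $p,q:o$ are variables.

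**Definition 5 (Buried constant).** Suppose that $B_c=h\,t_1\dots t_k$, where $h$ is a logical constant. If $h$ is a connective, the *branches* of $B_c$ are $t_1,\dots,t_k$. If $h$ is a quantifier, its only branch is the $\beta$-normal form of $t_1\,y$, for a fresh variable $y$.

The constant $c$ is *buried* if $B_c$ has this form and each branch is either headed by a logical constant or equal to $q$.

For instance, Kuroda's translation buries $\forall$, and Krivine's buries $\exists$ and $\Rightarrow$. We show that every proper translation has one of these two features.

**Lemma 5.** *Suppose that $c$ is not buried.*

1. *If $c\in\{\forall,\exists\}$, then $B_c$ is intuitionistically equivalent to $\bot$, $\top$, $\forall x.\,p\,x$ or $\exists x.\,p\,x$.*
2. *If $c$ is $\Rightarrow$, then $B_c$ is intuitionistically equivalent to $\bot$, $\top$, $p$, $q$, $\neg p$, $p\wedge t$, $p\vee t$, $p\Rightarrow t$ or $t\Rightarrow p$, for some $t$.*

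*Proof.* First note that $\forall y.\,y\,\vec s$ is refutable and that $\exists y.\,y\,\vec s$ is provable, even when $y$ occurs in $\vec s$. It suffices to instantiate $y$ by a constant function.

Consider the first item. A normal term of sort $\alpha$ is headed by a free variable whose sort ends in $\alpha$. So a normal proposition whose only free variable is $p$ cannot be headed by $p$, and must be headed by a constant. Thus $B_c$ is headed by a constant. If that constant were a connective, $c$ would be buried. Hence it is a quantifier $Q$, and the branch is headed by $y$ or by $p$.

If the head is $y$, then $B_c$ is equivalent to $\bot$ or $\top$. Otherwise the branch is $p\,(y\,\vec s)$. Then $Qy.\,p\,(y\,\vec s)$ is equivalent to $Qx.\,p\,x$, using the instances $y:=\lambda\vec z.\,x$ and $x:=y\,\vec s$.

For the second item, either $B_c$ is $p$ or $q$, or one of its branches is $p$, or its branch is headed by $y$. These cases give the list. ∎

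**Proposition 2.** *If $\mu$ is proper, then either $\forall$ is buried, or both $\exists$ and $\Rightarrow$ are buried.*

*Proof.* Extensional intuitionistic logic is consistent with $\neg J\bot^\mu\wedge\neg\mathrm{PEM}$. It remains consistent after adding one of $J\top$ and $\neg J\top$. We reason in the resulting theory. There $\sim$ is equivalent to $\neg$, every $Jp$ is stable under double negation, and $J$ respects equivalence.

*Suppose that $J\top$ has been added.* Then $p$ implies $Jp$. Since $J\bot^\mu$ is false, so is $\bot^\mu$, and we obtain $\neg J\bot$. Thus $\neg p$ implies $\neg Jp$. By stability, $Jp\Leftrightarrow\neg\neg p$. For $c=\forall$ and $\alpha:=o$, condition (M7) becomes

$$\neg\neg B_c\;\Leftrightarrow\;\forall x.\,\neg\neg(p\,x).\tag{$\dagger$}$$

For $p:=\lambda x.\,x$, the right-hand side is false. So $B_c$ is equivalent neither to $\top$ nor to $\exists x.\,p\,x$. For $p:=\lambda x.\,x\vee\neg x$, the right-hand side is true. Since we have $\neg\mathrm{PEM}$, the proposition $B_c$ is equivalent neither to $\bot$ nor to $\forall x.\,p\,x$. By Lemma 5, $\forall$ is buried.

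*Suppose that $\neg J\top$ has been added.* Then $Jp$ implies $\neg p$. Since $J\top^\mu$ holds, $\top^\mu$ is false, and we obtain $J\bot$. Thus $Jp\Leftrightarrow\neg p$. Negating both sides of (M8) gives $(\dagger)$ for $c=\exists$, so $\exists$ is buried.

Write $B(p,q)$ for $B_\Rightarrow$. Condition (M4) reads $\neg B(p,q)\Leftrightarrow(\neg p\Rightarrow\neg q)$. It has three consequences:

- $\neg\neg B(\bot,\top)$, which excludes $\bot$, $p$ and $p\wedge t$;
- $\neg B(\bot,\bot)$, which excludes $\top$, $\neg p$ and $p\Rightarrow t$;
- $\neg B(\top,\top)$, which excludes $q$, $p\vee t$ and $t\Rightarrow p$.

By Lemma 5, $\Rightarrow$ is buried. ∎

We now express by a sentence that $c$ factors through two layers of logical operations. For each logical constant $h$ of closed sort and each variable $H$ of the same sort, we define a proposition $\mathrm{Op}_h(H)$:

$$
\mathrm{Op}_h(H):=\begin{cases}
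\ \bigwedge_{j=1}^{n}\exists\vec x.\;H\,\vec x\neq x_j&\text{if $h$ is a connective of arity $n\ge0$,}\\[4pt]
\ \exists u\,v:o\to o.\;\forall P.\;\big(u\,(H\,(\lambda x.\,v\,(P\,x)))\Leftrightarrow Qx.\,P\,x\big)&\text{if $h$ is a quantifier $Q_b$.}
\end{cases}
$$

Suppose that $c$ is buried, with $B_c=h\,t_1\dots t_k$, and instantiate $\alpha$ by $o$. Let $h_i$ be the head of the $i$-th branch, where we take $h_i:=\top$ if this branch is $q$. Let $C$ be $\forall_o(\lambda x.\,r)$, $\exists_o(\lambda x.\,r)$ or $r\Rightarrow q$, according to $c$. We define

$$
\begin{aligned}
R_c\;:=\;\exists q\,H\,\vec H\,\vec X.\;\;&\mathrm{Op}_h(H)\;\wedge\;\textstyle\bigwedge_i\mathrm{Op}_{h_i}(H_i)\\
\wedge\;&\big(\forall r.\;C=H\,(X_1\,r)\dots(X_k\,r)\big)\\
\wedge\;&\textstyle\bigwedge_i\big(\forall r\,\vec y.\;\exists\vec s.\;X_i\,r\,\vec y=H_i\,\vec s\big).
\end{aligned}
$$

Here $\vec y$ is one variable if $h$ is a quantifier and is empty otherwise. All the equalities are at sort $o$.

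**Lemma 6.** *If $c$ is buried, then $\vdash_i[\![R_c]\!]$.*

*Proof.* We take the witnesses $q:=\top$, $H:=h$, $H_i:=h_i$ and $X_i:=\lambda r.\,t_i[p\leftarrow p_r,\,q\leftarrow\top]$. Here $p_r$ is $\lambda x.\,r$ if $c$ is a quantifier, and $r$ otherwise.

With these witnesses, $C^\mu$ is $\beta$-convertible to $h\,(X_1\,r)\dots(X_k\,r)$. Moreover, $X_i\,r\,\vec y$ is $\beta$-convertible to $h_i$ applied to some arguments, which we take as $\vec s$. The translated equalities follow from Lemma 4.

It remains to prove $[\![\mathrm{Op}_h(H)]\!][H\leftarrow h]$ for every constant $h$. For a connective this follows from Lemma 4, since no connective has the truth table of a projection.

For a quantifier $Q_b$, we take $u:=U$ and $v:=J$. By Lemma 3, the goal becomes

$${\sim}{\sim}\big(Qx.\,J(P\,x)\big)\;\Leftrightarrow\;J\big(Q^\mu[b]\,(\lambda x.\,P\,x)\big).$$

For $\exists$, this is (M8). For $\forall$, it follows from (M7) and (M1). ∎

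### 3.3 A Five-Valued Model

To refute $R_c$, we build a classical model with a marked proposition $\star$. The mark can be seen through one logical operation, but not through two.

Let $V_o=\{\star,\mathsf t_1,\mathsf f_1,\mathsf t_2,\mathsf f_2\}$. The *true* elements are $\star$, $\mathsf t_1$ and $\mathsf t_2$. The *level* of $\star$ is $0$, and the level of any other element is its index. For closed sorts, let $V_{b\to b'}$ be the set of all functions from $V_b$ to $V_{b'}$. We write $d_b$ for the element of $V_b$ that is constantly $\mathsf t_2$, and $\vec d$ for a list of such elements.

The *generators* are:

- the element $\star$;
- the *opaque* elements of $V_{b_1\to\dots\to b_n\to o}$, for $n\geq0$: those whose values all have level $2$;
- the *transparent* elements of $V_{b_1\to\dots\to b_n\to o}$, for $n\geq1$: those $g$ such that $g\,x_1\dots x_n$ has level $1$ if $x_1\,\vec d=\star$, and level $2$ otherwise.

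Opaque and transparent generators may have arbitrary truth tables. Let $D_b\subseteq V_b$ be the set of values of closed $\lambda$-terms built from generators. The family $D$ is closed under $\lambda$-definition.

We interpret $\top$ and $\bot$ by $\mathsf t_2$ and $\mathsf f_2$. We interpret every other logical constant by the transparent generator with its classical truth table, where $\forall_b$ and $\exists_b$ range over $D_b$. This is not circular, since $D$ was defined using all truth tables.

Under assignments in $D$, every term has its value in $D$. The model validates $\beta\eta$-conversion and the rules of classical natural deduction. Hence every classically provable sentence is true in $D$, since sort variables in a derivation can be replaced by $o$. Leibniz equality at sort $o$ denotes identity, because every singleton has an opaque characteristic function.

We say that $x\in D$ is *starred* if $x\,\vec y=\star$ for all $\vec y$ in $D$, and *star-free* if $x\,\vec y\neq\star$ for all $\vec y$ in $D$. Two elements are *alike* if both are starred or both are star-free.

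**Lemma 7.** *Let $f\in D_{b_1\to\dots\to b_n\to o}$, and suppose that $x_i$ and $x_i'$ are alike for each $i$. Then $f\,\vec x=\star$ if and only if $f\,\vec x\,'=\star$.*

*Proof.* The element $f$ is the value of a long normal form $\lambda\vec z.\,g\,\vec u$ over the generators. If $g$ is a generator, then $f$ is starred or star-free. If $g$ is $z_i$, then $f\,\vec x$ and $f\,\vec x\,'$ are values of $x_i$ and $x_i'$ at arguments in $D$. ∎

**Lemma 8.** *If $H\in D$ satisfies $\mathrm{Op}_h(H)$, then $H$ is the value of a long normal form headed by a generator.*

*Proof.* Suppose that $H$ is the value of a long normal form headed by a bound variable. If $h$ is a connective, then $H$ is a projection, which $\mathrm{Op}_h(H)$ forbids.

If $h$ is a quantifier $Q_b$, then there is $\varepsilon\in D$ such that $H\,P=P\,(\varepsilon\,P)$ for all $P$. Let $u,v$ be given by $\mathrm{Op}_h(H)$, and let $\varepsilon':=\lambda P.\,\varepsilon\,(\lambda x.\,v\,(P\,x))$. For $P\in D$, the elements $u\,(v\,(P\,(\varepsilon'P)))$ and $Q_b\,P$ have the same truth value. Taking $P$ constant shows that $u\circ v$ preserves truth values. Hence $P\,(\varepsilon'P)$ and $Q_b\,P$ have the same truth value.

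For $x\in D_b$, let $P_x$ be the opaque predicate that is true only at $x$ if $Q=\exists$, and false only at $x$ if $Q=\forall$. Then $\varepsilon'P_x=x$. With $x:=\lambda\vec z.\,\star$ and $x':=d_b$, we obtain

$$\varepsilon'\,P_x\,\vec d=\star\qquad\text{and}\qquad\varepsilon'\,P_{x'}\,\vec d=\mathsf t_2 .$$

All the arguments are star-free, which contradicts Lemma 7. ∎

**Proposition 3.** *If $c$ is buried, then $R_c$ is a $c$-counterexample to $\mu$.*

*Proof.* The sentence $R_c$ has the form required by Definition 4. By Lemma 6, it suffices to show that it is false in $D$. Suppose that it is true, and fix witnesses $q,H,\vec H,\vec X$.

By Lemma 8, each $H_i$ is starred or star-free. For $r$ and $\vec y$ in $D$, the element $X_i\,r\,\vec y$ is a value of $H_i$ at arguments in $D$. Hence $X_i\,\star$ and $X_i\,\mathsf t_2$ are alike.

By Lemma 8 again, $H$ is the value of some $\lambda\vec z.\,g\,\vec u$ where $g$ is a generator. If $g$ is $\star$ or opaque, then the level of $H\,\vec x$ does not depend on $\vec x$. If $g$ is transparent, this level only depends on whether $f\,\vec x=\star$, where $f:=\lambda\vec z.\,u_1\,\vec d$ belongs to $D$, and Lemma 7 applies. In all cases, the elements

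$$H\,(X_1\,\star)\dots(X_k\,\star)\qquad\text{and}\qquad H\,(X_1\,\mathsf t_2)\dots(X_k\,\mathsf t_2)$$

have the same level. They are the values of $C$ at $r=\star$ and at $r=\mathsf t_2$. Since $c$ is interpreted by a transparent generator, these values have levels $1$ and $2$. This is a contradiction. ∎

### 3.4 The Faithful Fragments

We can now determine the fragments on which faithfulness is achievable.

**Theorem 1 (Faithful fragments).** *Let $L$ be a complete set of logical constants. The following are equivalent:*

1. *some proper modular translation is faithful on $L$;*
2. *some negative modular translation is faithful on $L$;*
3. *Kuroda's translation or Krivine's translation is faithful on $L$;*
4. *$\forall\notin L$, or $L$ contains neither $\Rightarrow$ nor $\exists$.*

*Proof.* Item 3 implies item 2, which implies item 1.

Suppose that item 4 fails, so that $L$ contains $\forall$ and one of $\Rightarrow$ and $\exists$. Let $\mu$ be proper. If $\sigma\neq o$, then $\mu$ has a $\forall$-counterexample by Proposition 1. If $\sigma=o$, then some $c\in L$ is buried by Proposition 2, and $\mu$ has a $c$-counterexample by Proposition 3. By Lemma 2, $\mu$ is not faithful on $L$. Hence item 1 implies item 4.

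It remains to show that item 4 implies item 3. Let $A$ be a sentence over $L$. If $\forall\notin L$, then Kuroda's translation of $A$ is $\neg\neg A$, which is classically equivalent to $A$.

Otherwise, $L$ contains neither $\Rightarrow$ nor $\exists$. Let $\mu$ be Krivine's translation, and let $\delta$ be the same except that it maps $\exists$ to $\forall$. Then $(A^\mu)^\delta$ is $A$. The map $\delta$ satisfies (M1)–(M8) in classical logic, so $\vdash_c B$ implies $\vdash_c\neg B^\delta$, as in Lemma 1. If $\vdash_i\neg A^\mu$, we take $B:=\neg A^\mu$ and obtain $\vdash_c\neg\neg A$. ∎

In particular, a modular translation that is faithful on $\{\Rightarrow,\forall\}$ satisfies $\vdash_e\neg J\bot^\mu\Rightarrow\neg\neg\mathrm{PEM}$. The third translation of Example 1 shows that the conclusion $\neg\neg\mathrm{PEM}$ cannot be strengthened.

### 3.5 Extensionality

Kuroda's translation satisfies the reverse implication when the source is extensional [14], but the extensionality axioms must then be translated too. This obstacle is also shared by all negative modular translations. Consider the following consequence of propositional and functional extensionality:

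$$\mathrm{Ext}\;:=\;\forall f\,g:o\to o.\;(\forall p.\,f\,p\Leftrightarrow g\,p)\Rightarrow f=g .$$

**Theorem 2.** *For every modular translation, we have*

$$\vdash_e\;\neg J\bot^\mu\Rightarrow[\![\mathrm{Ext}]\!]\Rightarrow\neg\neg\mathrm{PEM}.$$

*This holds even if (M1)–(M8) are only provable in $\vdash_e$. In particular, no proper modular translation satisfies $\vdash_e[\![\mathrm{Ext}]\!]$.*

*Proof.* Here $\sigma$ is arbitrary. We reason in $\vdash_e$ and assume $\neg J\bot^\mu$ and $[\![\mathrm{Ext}]\!]$. Define $U',k:o\to\sigma$ and $e:\sigma\to o$ by

$$U'q:=\lambda\vec z.\,(q\wedge\top^\mu\vec z)\vee(\neg q\wedge\bot^\mu\vec z),\qquad k\,q:=\lambda\vec z.\,q,\qquad e\,x:=x\,\vec w,$$

where $\vec w$ are closed terms. The term $U'q$ equals $\top^\mu$ if $q$ holds, and $\bot^\mu$ if $\neg q$ holds. So $q$ implies $J(U'q)$, which implies $\neg\neg q$.

Let $f:=\lambda x.\,k\,(e\,x)$ and $g:=\lambda x.\,k\,(\neg\neg(e\,x))$. The equivalence $J(f\,x)\Leftrightarrow J(g\,x)$ follows from $e\,x\vee\neg(e\,x)$. It is stable under double negation, so it holds for all $x$. By $[\![\mathrm{Ext}]\!]$, we have $J(P\,f)\Rightarrow J(P\,g)$ for every $P$. We take

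$$P:=\lambda h.\;U'\big(\forall q.\;e\,(h\,(k\,q))\Rightarrow q\big).$$

Since $e\,(k\,q)\equiv q$, the proposition $J(P\,f)$ holds. Then $J(P\,g)$ yields $\neg\neg\forall q.\,(\neg\neg q\Rightarrow q)$, and hence $\neg\neg\mathrm{PEM}$. ∎

## 4 A Faithful Morphism in the $\lambda\Pi$-Calculus Modulo Theory

In this section, we let the image of $\mathit{Prf}$ quantify over sorts, and we show that the obstruction of Theorem 1 disappears. The proof of Lemma 3 no longer applies, since a hypothesis about all sorts can be instantiated at $\alpha$. From now on, the conversion is $\beta\eta$.

We consider the types of the encoding generated by

$$\Phi\;::=\;\mathit{Prf}\,A\;\mid\;\Phi\to\Phi\;\mid\;\Pi x:\mathit{El}\;b.\;\Phi\;\mid\;\Pi\alpha:\mathit{Set}.\;\Phi .$$

Such a type is *derivable* if it follows from the types of the intuitionistic rule constants by the introduction and elimination rules for $\to$ and $\Pi$, modulo conversion. These derivations are terms of the framework, and they include all the normal inhabitants.

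### 4.1 Translation of the Constants

We keep all sorts, and all logical constants other than $\forall$ and $\vee$. We set

$$\forall^\mu[\alpha]:=\lambda P.\;(\forall y.\,y\,P)\vee(\forall x.\,\neg\neg(P\,x)),\qquad\qquad \vee^\mu:=\lambda p\,q.\;(\forall y.\,y\,p\,q)\vee(p\vee q).$$

The left disjuncts are refutable, and only serve to keep a copy of the arguments. As for Kuroda's translation, (M1)–(M8) therefore hold with $J_0:=\lambda p.\,\neg\neg p$.

We also consider a second predicate, $J_1:=\lambda p.\,\big((p\vee p)=p\big)$. Let $\theta[\alpha]$ be the conjunction of $\neg J_1\bot$ and of the universal closures of (M1)–(M8) for $J_1$. We define

$$
\begin{aligned}
\Theta&:=\Pi\alpha:\mathit{Set}.\;\mathit{Prf}\,\theta[\alpha],\\
\overline\Theta&:=\Theta\to\mathit{Prf}\,\bot,\\
\mathit{Prf}^\mu\,p&:=\Big(\big(\Theta\to\mathit{Prf}(J_1\,p)\big)\to\big(\overline\Theta\to\mathit{Prf}(J_0\,p)\big)\to\mathit{Prf}\,\bot\Big)\to\mathit{Prf}\,\bot .
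\end{aligned}
$$

Informally, $\mathit{Prf}^\mu$ reads propositions with $J_1$ if $J_1$ behaves classically at all sorts, and with $J_0$ otherwise.

**Lemma 9.** *The translated type of every classical rule constant is derivable, and so is $\mathit{Prf}^\mu\bot\to\mathit{Prf}\,\bot$.*

*Proof.* Under the hypothesis $\Theta$, the proposition $J_1\,p$ is stable under double negation, so $\mathit{Prf}^\mu p$ and $\mathit{Prf}(J_1\,p)$ are interderivable. Under the hypothesis $\overline\Theta$, the types $\mathit{Prf}^\mu p$ and $\mathit{Prf}(J_0\,p)$ are interderivable. By the proof of Lemma 1, and since $\neg J_1\bot$ and $\neg J_0\bot$ hold in the respective cases, each type in the statement is derivable under either hypothesis.

Each of these types ends in $\mathit{Prf}\,\bot$. We introduce all its arguments, so that the goal is $\mathit{Prf}\,\bot$. The derivation under $\Theta$ then gives $\overline\Theta$, and the derivation under $\overline\Theta$ concludes. ∎

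Thus $\mu$ is a theory morphism from classical to intuitionistic higher-order logic, and it preserves falsity.

### 4.2 Recovering Classical Proofs

**Theorem 3.** *With $\beta\eta$-conversion, for every sentence $A$, the type $\mathit{Prf}^\mu A^\mu$ is derivable if and only if $\vdash_c A$.*

*Proof.* If $\vdash_c A$, we translate the derivation using Lemma 9. Suppose that $\nvdash_c A$. We build a model in which $\mathit{Prf}^\mu A^\mu$ is false, by a variant of the V-complex construction of Takahashi, Prawitz and Andrews [1].

*The term model.* For a closed sort $b$, let $M_b$ be the set of $\beta\eta$-classes of terms of sort $b$ without sort variables. By Henkin's method [9], $\neg A$ extends to a maximal consistent set $\mathcal T\subseteq M_o$ with witnesses. Membership in $\mathcal T$ obeys the classical truth tables, with quantifiers ranging over $M$.

*The domains.* We define sets $N_b$ and surjections $|\cdot|:N_b\to M_b$. Let

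$$N_o:=M_o\times\{\text{true},\text{false}\}\times\mathbb Z/2,\qquad |(m,v,e)|:=m .$$

The truth value of $(m,v,e)$ is $v$. Let $N_{b\to b'}$ be the set of functions $F:N_b\to N_{b'}$ for which some $m\in M_{b\to b'}$ satisfies $|F\,x|=m\,|x|$ for all $x$. This $m$ is unique, as we see by taking $|x|$ to be a fresh variable and using $\eta$. We set $|F|:=m$. Every $m$ is reached, by choosing for $F\,x$ a preimage of $m\,|x|$.

*The constants.* For each logical constant $h$, define $\rho(h)\in M$ by

$$\rho(\vee):=\lambda p\,q.\,p,\qquad\rho(\forall_{(b\to o)\to o}):=\lambda Y.\,Y\,\forall_b,\qquad\rho(\forall_{o\to o\to o}):=\lambda Y.\,Y\,(\vee),$$

and $\rho(h):=h$ otherwise. We interpret $h$ by

$$h\,x_1\dots x_n:=\big(\rho(h)\,|x_1|\dots|x_n|,\;v,\;e\big),$$

where $v$ is given by the classical truth table of $h$, with quantifiers ranging over $N$. We take $e:=0$, except when $h$ is $\vee$. In that case, if $x_1=(m_1,v_1,e_1)$, we take $e:=e_1$ when $m_1\in\mathcal T$, and $e:=e_1+1$ otherwise.

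By induction on terms, every term $t$ has a value in $N$. The image of this value under $|\cdot|$ is obtained from $t$ by replacing each constant $h$ by $\rho(h)$, and each free variable by the image of its value. In the case of an abstraction, this description provides the required $m$.

We read $\mathit{Prf}\,B$ as "$B$ is true", $\to$ as implication and $\Pi$ as universal quantification, with sort variables ranging over closed sorts. Every closed derivable type is then true in $N$.

*The translated sentence.* Leibniz equality on $N_o$ is identity, because each singleton has a characteristic function with constant first component. The elements $x\vee x$ and $x$ have the same first two components, and they have the same third component exactly when $|x|\in\mathcal T$. Hence

$$J_1\,x\text{ is true}\quad\text{if and only if}\quad|x|\in\mathcal T.$$

Moreover, we compute in $M$:

$$|\forall^\mu[b]|=\lambda P.\,(\lambda y.\,y\,P)\,\forall_b=\forall_b,\qquad\qquad|{\vee^\mu}|=\lambda p\,q.\,(\lambda y.\,y\,p\,q)\,(\vee)={\vee}.$$

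Thus $|h^\mu|=h$ for every constant $h$, and $|A^\mu|=A$.

It follows that $J_1(h^\mu\,x_1\dots x_n)$ is true exactly when $h\,|x_1|\dots|x_n|\in\mathcal T$. Since $\mathcal T$ obeys the classical truth tables and $|\cdot|$ is surjective, $\theta[b]$ is true for every closed sort $b$. So $\Theta$ is true, and $\mathit{Prf}^\mu A^\mu$ has the truth value of $J_1\,A^\mu$. It is false, because $A\notin\mathcal T$. ∎

## 5 Conclusion

The need for an extra assumption in the reverse implication of [13] does not come from Kuroda's choice of terms. In pure higher-order logic, every negative modular translation is unfaithful, either on all complete fragments containing $\forall$, or on all complete fragments containing $\Rightarrow$ or $\exists$. With $\eta$-conversion, the logical framework escapes this alternative through its quantification over sorts. The translated statements are then types of the framework and no longer propositions of higher-order logic.

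Theorem 2 bears on the project, stated in [13], of an intuitionistic version of the HOL Light library. Whichever negative modular translation is used, the translated extensionality axioms entail $\neg\neg\mathrm{PEM}$ in an extensional target.

**Future work.** Lemmas 3 and 5 use the uniformity of the translated quantifiers. We do not know whether Theorem 1 survives when a separate term may be chosen at each sort. The model $D$ also has no choice operator, so source theories with choice but without extensionality need another argument.

**Related work.** The closest result is Traversié's counterexample for Kuroda's translation [14, Section 6.1]. We take from it the idea of instantiating a quantified variable by an untranslated constant. His monad translations [15] replace double negation by other operators, and obtain the equivalence between a formula and its translation under extensionality.

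The term "modular" comes from Ferreira and Oliva [6]. In first-order logic, they single out Kuroda's and Krivine's translations as maximal simplifications of Kolmogorov's. Theorem 1 singles out the same two translations by a different criterion. Its positive half is essentially known: Brown and Rizkallah [4] proved Glivenko's theorem for simple type theory without $\forall$, and the first-order duality on $\{\neg,\wedge,\vee,\forall\}$ appears in Avigad's note [2]. Our contribution is the converse.

Gaspar [8] studied first-order translations that do not preserve falsity. The relativization in Lemma 3 is a standard technique, used by Gandy [7] to eliminate extensionality. Brown and Rizkallah [3] combined that elimination with double negations. Their translation restricts the range of the quantifiers, so it falls outside Definition 1 and is not affected by Theorem 2.
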